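# Exact minimaxity of maximum likelihood under multiplicative censoring of growing order

Claude

*Autonomous unpublished manuscript*

**Abstract.** We observe $Y_i=X_iV_i$, $i=1,\dots,n$, where the $X_i$ have an unknown law and $V_i/k$ has the $\beta(1,k)$ distribution. The order $k$ is known and may depend on $n$; the value $k=\infty$ stands for exponential noise. The density of $Y_i$ is thus $k$-monotone or completely monotone. Assume that $\mathbb E(X^{-a}+X^b)\le B$, with fixed $0<a\le1$, $b>0$ and $B>2$. When $k\to\infty$ at any speed, we find the exact asymptotic minimax risk for this density in squared Le Cam distance. We prove that the unrestricted nonparametric maximum likelihood estimator attains it, constant included. The risk has a transition at $k\asymp\log n$, and for mixtures of exponentials it is equivalent to $(1/a+1/b)\log^2n/(4\pi^2n)$. On the same classes, uniformly over $1\le k\le\infty$, the estimator attains the minimax order $(k\wedge\log n)^2n^{-2k/(2k+1)}$. It also recovers the law of $\log X$, in bounded Lipschitz distance, at the minimax order $(k\wedge\log n)^{-1}n^{-1/(2k+1)}$.

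**Keywords.** Completely monotone density. Exact minimax constant. $k$-monotone density. Multiplicative censoring. Nonparametric maximum likelihood.

**MSC 2020.** 62G07, 62C20.

## 1. Introduction

Suppose that the data are

$$Y_i=X_iV_i,\qquad i=1,\dots,n,\tag{1}$$

where all the factors are independent, the $X_i$ have an unknown law $F$ on $(0,\infty)$, and the $V_i$ have density

$$\rho_k(v)=(1-v/k)^{k-1}\mathbf 1_{[0,k]}(v)\quad(k=1,2,\dots),\qquad \rho_\infty(v)=e^{-v}\mathbf 1_{v\ge0}.$$

The density of $Y_i$ is $g_F(y)=\int x^{-1}\rho_k(y/x)F(dx)$. For $k=1$, this is the multiplicative censoring model of Vardi (1989). As $F$ varies, $g_F$ runs through the $k$-monotone densities (Williamson (1956)). For $k=\infty$ it runs through the mixtures of exponentials.

Belomestny, Comte and Genon-Catalot (2016, 2017) study (1), up to the scale factor $k$, for fixed finite $k$. They estimate the density of $X$ by Laguerre projection and point out the link with $k$-monotonicity. They also observe that the reconstruction deteriorates as $k$ increases. The constants in their bounds depend on $k$, so the bounds do not determine how much information survives when $k$ is large. Mellin methods for a fixed noise law are developed in Belomestny and Goldenshluger (2020) and Brenner Miguel *et al.* (2021). For fixed ordinary smooth additive noise, Wasserstein rates are given in Dedecker *et al.* (2015) and Rousseau and Scricciolo (2024).

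The classical estimator that needs no tuning is the nonparametric maximum likelihood estimator (NPMLE). Jewell (1982) proves its consistency for $k=\infty$, and Balabdaoui and Wellner (2010) do so for finite $k$. For fixed $k$ and bounded, compactly supported densities, Gao and Wellner (2009) obtain the squared Hellinger rate $n^{-2k/(2k+1)}$. Other procedures for fixed $k$ appear in Acharya *et al.* (2017) and Wang and Ghosal (2023). For $k=\infty$, Gao, Li and Wellner (2010) show that Laplace transforms of probability measures have entropy of order $|\log\varepsilon|^3$ in $\mathbb L^2([0,1])$. In the usual global entropy argument, this corresponds to the rate $\log^3n/n$. For Gaussian mixtures, a logarithmic gap likewise separates the NPMLE bound of Zhang (2009) from the lower bound of Kim and Guntuboyina (2022). Exact constants are known on classes of analytic densities, for Fourier estimators (see Efromovich (2008)).

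In this paper, we treat all orders at once and ask whether maximum likelihood loses anything. Our loss is the squared Le Cam distance

$$\Delta(g,g')=\int\frac{(g-g')^2}{g+g'} .$$

It lies between $\int(\sqrt g-\sqrt{g'})^2$ and twice that quantity. Under one positive and one negative moment condition on $X$, we prove that the NPMLE is asymptotically minimax with the exact constant whenever $k\to\infty$. It is rate optimal uniformly in $k$, both for $g_F$ and for $F$. In particular, the rate of Jewell's estimator on these classes is $\log^2n/n$, and no estimator improves on its constant. We know of no earlier proof of exact asymptotic minimaxity for the NPMLE of an infinite-dimensional mixture density.

Several tools are borrowed. The use of convexity in the likelihood inequality follows van de Geer (1996). Empirical processes with a negative quadratic offset are used as in Liang *et al.* (2015). Our dimension count is a local form of the time–bandwidth count of Landau and Pollak (1962). The lower bound combines the van Trees inequality with the Gaussian-damped sinc function of sampling theory (Qian (2003)).

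Section 2 introduces the effective dimension of the model and gives a risk bound valid for every $F$. Section 3 contains the minimax theorems, and Section 4 treats the hidden law. Section 5 gives concluding remarks. Proofs are in Section 6.

## 2. Effective dimension and maximum likelihood

Throughout, $n\ge4$ and

$$q=k\wedge\lceil\log n\rceil .$$

We read $1/(2k+1)$ as $0$ when $k=\infty$. Unless stated otherwise, the constants $c,C$ and those implied by $\lesssim$, $\asymp$ and $O(\cdot)$ do not depend on $n$, $k$ or $F$. When a moment class is in use, they may depend on its parameters.

### 2.1. Preliminary formulas

Let $\mathcal G_k$ be the set of all densities $g_F$, and let $\gamma$ be the density of $\log V$. We have

$$\mathcal M(\xi):=\mathbb EV^{i\xi}=k^{i\xi}\prod_{j=1}^k(1+i\xi/j)^{-1},\qquad \Phi(\xi):=\frac1{|\mathcal M(\xi)|}=\prod_{j=1}^k\Big(1+\frac{\xi^2}{j^2}\Big)^{1/2},\tag{2}$$

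with $\mathcal M(\xi)=\Gamma(1+i\xi)$ for $k=\infty$.

For $l<k$, a noise variable of order $k$ is the product of one of order $l$ and an independent scaled beta or gamma variable. Hence $\mathcal G_k\subset\mathcal G_l$. For each finite $l\le k$, every $g\in\mathcal G_k$ can therefore be written

$$g(y)=\int_{x\ge y}(x-y)^{l-1}\mu(dx),\qquad\mu\ge0.\tag{3}$$

### 2.2. The effective dimension

For $t\ge0$, define $\Omega(t)\ge0$ and $D(t)$ by

$$\Omega(t)\,\Phi(\Omega(t))^2=t,\qquad D(t)=\frac1\pi\int_0^t\Omega(s)\frac{ds}s .$$

Both depend on $k$. Informally, $t$ observations in a unit interval of $\log Y$ reveal the frequencies up to $\Omega(t)$, that is, $\Omega(t)/\pi$ real parameters.

**Proposition 2.1.**

1. *$\Omega(t)\asymp t$ for $t\le e^2$, and $\Omega(t)\asymp(k\wedge\log t)\,t^{1/(2k+1)}$ for $t\ge2$.*
2. *$\Omega(t)/t$ is nonincreasing. If $0<t'\le t\le n^2$, then $k\wedge\Omega(t)\lesssim q$ and $\Omega(t')\le(t'/t)^{c/q}\Omega(t)$.*
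3. *$\Omega(n)\asymp q\,n^{1/(2q+1)}\asymp q\,n^{1/(2k+1)}$ and $D(n)\asymp q\,\Omega(n)$. Moreover $D(ne^{xq})=(1+O(|x|))D(n)$ for $|x|\le1/4$.*

The next result describes $\mathcal M$ on either side of a cut-off frequency. Note that $1/\mathcal M$ is entire.

**Proposition 2.2.** *Let $1\le\omega\le\Omega(n^2)$. There is a real $c_\omega$, with $|c_\omega|\lesssim\log(2q)$, such that*

$$\Big|\frac{e^{ic_\omega\zeta}}{\mathcal M(\xi+\zeta)}\Big|\le\Phi(\omega)\exp\Big\{Cq\Big(\frac{|\zeta|}\omega+\frac{|\zeta|^2}{\omega^2}\Big)\Big\},\qquad \xi\in[-\omega,\omega],\ \zeta\in\mathbb C,\tag{4}$$

$$\Big|\frac{\mathcal M'(\xi)}{\mathcal M(\xi)}-ic_\omega\Big|\le\frac{Cq|\xi|}{\omega^2},\qquad \xi\in\mathbb R,\ |\xi|\ge\omega.\tag{5}$$

### 2.3. The estimator and an upper risk bound

Let $\hat F$ maximize $\prod_ig_F(Y_i)$ over all probability laws on $(0,\infty)$, and put $\hat g=g_{\hat F}$. A maximizer exists (Jewell (1982), Balabdaoui and Wellner (2010)). No moment constraint, sieve or penalty is imposed.

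**Theorem 2.1.** *There is a numerical constant $C$ such that, for every $1\le k\le\infty$, every $n\ge4$ and every $F$,*

$$\big(\mathbb E_F\Delta(\hat g,g_F)^2\big)^{1/2}\le\frac{C\log(2q)}n\sum_{j\in\mathbb Z}\Omega\big(n\,\mathbb P_F(e^j\le Y<e^{j+1})\big).$$

The density may be unbounded, may vanish, and may have arbitrarily heavy tails.

## 3. Minimax risk on moment classes

### 3.1. Moment classes

Fix $0<a\le1$, $b>0$ and $B>2$, and set

$$\mathcal F=\Big\{F:\int(x^{-a}+x^b)F(dx)\le B\Big\},\qquad\Theta=\frac1a+\frac1b .$$

For $a=1$, the negative moment is $g_F(0+)$. Its finiteness is the assumption used for adaptation by Belomestny *et al.* (2016). Define

$$\mathcal R_{n,k}=\inf_{\tilde g}\sup_{F\in\mathcal F}\mathbb E_F\Delta(\tilde g,g_F),\qquad\mathcal R^{\rm ML}_{n,k}=\sup_{F\in\mathcal F}\mathbb E_F\Delta(\hat g,g_F),$$

where the infimum is over all nonnegative estimators. Below, $k=k_n\to\infty$ includes the case $k_n=\infty$.

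### 3.2. Upper bound

**Theorem 3.1.** *If $n\to\infty$ and $k=k_n\to\infty$, then*

$$\mathcal R_{n,k}^{\rm ML}\le(1+o(1))\,\frac{\Theta D(n)}{2n}.$$

The difficulty is that $g_F$ may fall abruptly, and the likelihood is far from quadratic where it does. Monotonicity limits the number of such falls. We show that they cost $o(D(n)/n)$, and we count parameters exactly everywhere else.

### 3.3. Lower bound and consequences

**Theorem 3.2.** *If $n\to\infty$ and $k=k_n\to\infty$, then*

$$\mathcal R_{n,k}\ge(1-o(1))\,\frac{\Theta D(n)}{2n}.$$

Evaluating $D(n)$ gives three regimes.

**Corollary 3.1.** *If $n\to\infty$ and $k=k_n\to\infty$, then $\mathcal R^{\rm ML}_{n,k}\sim\mathcal R_{n,k}$, and*

$$\mathcal R_{n,k}\sim\Theta\times\begin{cases}\dfrac{k^2}{\pi e}\,n^{-2k/(2k+1)}&\text{if }\ \dfrac{\log n}k\to\infty,\\[3mm]\dfrac{k^2}{2\pi n}\Big(x^2\arctan\dfrac1x+x-\arctan x\Big)&\text{if }\ \dfrac{\log n}k\to\lambda\in(0,\infty),\\[3mm]\dfrac{\log^2n}{4\pi^2n}&\text{if }\ \dfrac{\log n}k\to0,\end{cases}$$

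*where $x>0$ solves $\log(1+x^2)+2x\arctan(1/x)=\lambda$.*

**Corollary 3.2.** *There is $n_0=n_0(a,b,B)$ such that, for all $n\ge n_0$ and all $1\le k\le\infty$,*

$$\mathcal R_{n,k}\asymp\mathcal R_{n,k}^{\rm ML}\asymp\frac{(k\wedge\log n)^2\,n^{1/(2k+1)}}n .$$

*The same holds for the squared Hellinger loss.*

## 4. Recovering the hidden law

Laws in $\mathcal F$ need not have densities. We use the bounded Lipschitz distance on the logarithmic scale,

$$\mathrm{BL}(F,F')=\sup\Big\{\int h(\log x)\,(F-F')(dx):\ \|h\|_\infty\le1,\ \mathrm{Lip}(h)\le1\Big\}.$$

**Theorem 4.1.** *For all $n\ge n_0(a,b,B)$ and all $1\le k\le\infty$,*

$$\inf_{\tilde F}\sup_{F\in\mathcal F}\mathbb E_F\mathrm{BL}(\tilde F,F)\asymp\sup_{F\in\mathcal F}\mathbb E_F\mathrm{BL}(\hat F,F)\asymp\frac{n^{-1/(2k+1)}}{k\wedge\log n}.$$

Thus the damage done by the censoring saturates at $k\asymp\log n$. Beyond that order, the risk is within a constant factor of the risk under exponential noise.

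## 5. Concluding remarks

The NPMLE does not use $a$, $b$ or $B$. When $k\to\infty$, it is therefore exactly minimax on all the classes of Section 3.1 simultaneously. It does use $k$.

The exact constant is proved for $\Delta$ and for $k\to\infty$. For fixed $k$, for the Hellinger loss, and for the hidden law, our statements give the order of the risk only.

## 6. Proofs

Write $g_0$ for the true density, $P$ for its law, $P_n$ for the empirical law, and $\nu_n=P_n-P$. The density of $\log Y$ is $W(z)=e^zg_0(e^z)$. By monotonicity, $W(z)\le\mathbb P(Y\le e^z)\le1$.

For a random variable $Z$, put $\|Z\|_{(r)}=(\mathbb E|Z|^r)^{1/r}$, with outer expectations where needed. On an interval, $\|\cdot\|_{BV}$ is the supremum norm plus the total variation. This norm is submultiplicative, and $BV(R)$ denotes its ball of radius $R$.

### 6.1. Proof of Propositions 2.1 and 2.2

Let $\Psi(\omega)=\omega\Phi(\omega)^2$ and $\varsigma_\omega=\sum_{j\le k}(j^2+\omega^2)^{-1}$. Then

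$$\frac{d\log\Psi}{d\log\omega}=1+2\omega^2\varsigma_\omega\asymp1+k\wedge\omega.\tag{6}$$

For bounded $\omega$, we have $\Psi(\omega)\asymp\omega$. For $1\le\omega\le k$, (6) gives $\log\Psi(\omega)\asymp\omega$. For $\omega\ge k$, we have $1\le\Psi(\omega)\,k!^2/\omega^{2k+1}\le2^k$, so $\Psi(\omega)^{1/(2k+1)}\asymp\omega/k$. This proves part 1 of Proposition 2.1.

Part 2 follows from part 1 and (6). Part 1 also gives the order of $\Omega(n)$ and shows that $\Omega(ne^{xq})\asymp\Omega(n)$ for $|x|\le1/4$. Integrating this estimate and that of part 2 proves part 3.

For Proposition 2.2, take

$$c_\omega=\log k-\sum_{j\le k}\frac j{j^2+\omega^2}=O(1)+\sum_{j\le k}\frac{\omega^2}{j(j^2+\omega^2)}=O(\log 2q).$$

By (6), $\varsigma_\omega\lesssim q/\omega^2$. For $|\xi|\le\omega$, the inequality $1+x\le e^x$ gives

$$|j+i(\xi+\zeta)|^2\le(j^2+\omega^2)\exp\Big\{\frac{-2j\operatorname{Im}\zeta+2\omega|\zeta|+|\zeta|^2}{j^2+\omega^2}\Big\}.$$

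Multiplying over $j$ proves (4).

For $\xi\ge\omega$, the left side of (5) is at most

$$\sum_j\Big|\frac1{j+i\xi}-\frac1{j+i\omega}\Big|+\sum_j\frac\omega{j^2+\omega^2}\le\xi\varsigma_\omega .$$

Negative $\xi$ is symmetric. For $k=\infty$, pass to the limit in the products before bounding $\varsigma_\omega$ and $c_\omega$. □

### 6.2. The likelihood inequality and two empirical process bounds

For $g\in\mathcal G_k$, put $u_g=g/g_0-1$ on $\{g_0>0\}$. Define

$$\phi(u)=\begin{cases}u/(1+u),&u\ge-2/3,\\-2,&u<-2/3,\end{cases}\qquad\chi(u)=u-\phi(u)-\frac{u^2}{2+u}.$$

Then $\chi\ge0$ on $[-1,\infty)$, and $\chi(u)=u^2/((1+u)(2+u))$ for $u\ge-2/3$.

Differentiating the likelihood from $\hat g$ towards $g_0$ gives $P_n(g_0/\hat g)\le1$, hence $P_n\phi(u_{\hat g})\ge0$. Since $Pu_g=-\int_{g_0=0}g$, we also have $-P\phi(u_g)=\Delta(g,g_0)+P\chi(u_g)$. Therefore

$$\Delta(\hat g,g_0)\le\nu_n\phi(u_{\hat g})-P\chi(u_{\hat g}).\tag{7}$$

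We use three facts from van der Vaart and Wellner (1996): Theorem 2.7.5, Lemma 3.4.2 and Proposition A.1.6.

* For any probability $Q$, the monotone functions with values in $[0,1]$ have bracketing entropy at most $C/\varepsilon$ in $\mathbb L^2(Q)$. Hence, on an interval of probability at most $p$, the class $BV(R)$ has bracketing entropy at most $CR\sqrt p/\varepsilon$ in $\mathbb L^2(P)$.
* Consider a class bounded by a numerical constant, with $\mathbb L^2(P)$ radius at most $\delta$. Let $Z$ be the supremum of $|\nu_n|$ over the class and $J=\int_0^\delta\sqrt{1+\log N_{[\,]}(\varepsilon)}\,d\varepsilon$. Then $\mathbb EZ\lesssim J/\sqrt n+J^2/(n\delta^2)$.
* For such a class, $\|Z\|_{(6)}\lesssim\mathbb EZ+1/n$.

Let $\ell(x)=x^2/(2+|x|)$. This function is even and convex. It satisfies $\ell(2x)\le4\ell(x)$ and $(|x|\wedge1)^2/3\le\ell(x)\le x^2$.

In the next two lemmas, $I$ is an interval with $P(I)\le p$. Functions on $I$ are extended by zero, and elements of a finite-dimensional space are identified if they agree $P$-almost everywhere.

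**Lemma 6.1.** *Split $I$ into $N$ intervals. Let $S=S_1\oplus\dots\oplus S_N$, where $S_i$ is a space of bounded functions on the $i$th interval, of dimension at most $l$, with $l\geq1$. Suppose that $\varphi(0)=0$ and $|\varphi(x)-\varphi(x')|\le9(|x-x'|\wedge1)$. Then, for $0<\lambda\le1$,*

$$\Big\|\sup_{u\in S+BV(R)}\{|\nu_n\varphi(u)|-\lambda P\ell(u)\}\Big\|_{(2)}\lesssim\frac H{\lambda n},\qquad H=Nl\log(2l)+(npR^2)^{1/3}.$$

*Proof.* Let $\mathcal U_\delta=\{u\in S+BV(R):P\ell(u)\le\delta^2\}$, and let $\varepsilon\le\delta$. Write $u=s+r$ and cover the functions $r$ by brackets of size $\varepsilon$. For each bracket that occurs, fix one corresponding element $s_0+r_0\in\mathcal U_\delta$. Every other such element satisfies $P\ell(s-s_0)\lesssim\delta^2$.

Let $s_i$ be the component of $s-s_0$ in $S_i$, and put $m_i=1+\lfloor NP\ell(s_i)/\delta^2\rfloor$. Since $\sum m_i\lesssim N$, there are at most $e^{CN}$ possible vectors $(m_i)$.

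The set $\{v\in S_i:P\ell(v)\le m_i\delta^2/N\}$ is the unit ball of a norm. By Auerbach's lemma, it contains a basis $(e_j)$ in which all its elements have coordinates in $[-1,1]$. Round these coordinates to a grid of mesh $\tau/l$, where $\tau=\varepsilon^2/\delta^2$. The error is bounded pointwise by $E_i=(\tau/l)\sum_j|e_j|$, and convexity gives $P\ell(E_i)\le\tau m_i\delta^2/N$.

Thus each $u\in\mathcal U_\delta$ satisfies $|u-\bar u|\le E$, with $P\ell(E)\lesssim\varepsilon^2$, for a pair $(\bar u,E)$ from a finite list. The logarithm of the size of the list is at most

$$CR\sqrt p/\varepsilon+CNl\log(2l\delta/\varepsilon).$$

The functions $\varphi(\bar u)\pm9(E\wedge1)$ are brackets of size $C\varepsilon$ for $\varphi(\mathcal U_\delta)$.

If $\delta^2\ge H/n$, then $R\sqrt p\le H\delta$, so the entropy integral is $O(\delta\sqrt H)$. Hence $Z(\delta)=\sup_{\mathcal U_\delta}|\nu_n\varphi(u)|$ satisfies $\|Z(\delta)\|_{(6)}\lesssim\delta\sqrt{H/n}$.

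Take $\delta_j=2^j\lambda^{-1}\sqrt{H/n}$. The supremum in the lemma is nonnegative and at most

$$Z(\delta_0)+\sum_{j\ge1}\big(Z(\delta_j)-\lambda\delta_{j-1}^2\big)_+\le Z(\delta_0)+\sum_{j\ge1}\frac{Z(\delta_j)^3}{(\lambda\delta_{j-1}^2)^2}.$$

The term of index $j\ge0$ has $\|\cdot\|_{(2)}$ norm $O(2^{-j}H/(\lambda n))$. □

**Lemma 6.2.** *Let $S$ be a space of bounded functions on $I$, of dimension at most $d$, with $d\geq1$. Suppose that $R\le1/4$, $0<\varepsilon\le\eta\le1/10$ and $\varepsilon\log(2d)\le\eta$. Put $H=1+(npR^2)^{1/3}$. Then*

$$\mathbb E\sup_{u\in S+BV(R),\ \|u\|_\infty\le\varepsilon}\{\nu_n\phi(u)-P\chi(u)\}\le(1+C\eta)\frac d{2n}+\frac{CH}{\eta n}.$$

*Proof.* Here $\phi(u)=u-u^2/(1+u)$ and $\chi(u)\ge(1-2\eta)u^2/2$. Apply Lemma 6.1 with $N=1$ and $\varphi(x)=\varepsilon^{-1}\bar x^2/(1+\bar x)$, where $\bar x$ is $x$ clipped to $[-\varepsilon,\varepsilon]$. This gives

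$$\mathbb E\sup_u\Big\{\Big|\nu_n\frac{u^2}{1+u}\Big|-\eta Pu^2\Big\}\lesssim\frac{\eta d+H}n.$$

It remains to bound $\nu_nu-(1-4\eta)Pu^2/2$.

Take a $\sqrt{H/n}$-net $(r_i)$ of $BV(R)$ in $\mathbb L^2(P)$, with at most $e^{CH}$ elements. Then $u=v+r'$, where

$$v\in\mathcal C_i:=\{v\in S+r_i:\|v\|_\infty\le1\},\qquad r'\in BV(2R),\qquad Pr'^2\le H/n.$$

Lemma 6.1, with $S=\{0\}$ and $\varphi$ the clipping to $[-1,1]$, gives $\mathbb E\sup|\nu_nr'|\lesssim H/n$. Moreover $Pu^2\ge(1-\eta)Pv^2-H/(\eta n)$.

For each nonempty $\mathcal C_i$, let $v_i$ be its element of least $\mathbb L^2(P)$ norm. By convexity, $Pv^2\ge Pv_i^2+P(v-v_i)^2$ on $\mathcal C_i$, and $v-v_i\in S$. Let $(e_j)$ be an orthonormal basis of $S$ in $\mathbb L^2(P)$. Then

$$\nu_nv-\frac{1-5\eta}2Pv^2\le\frac{\sum_j(\nu_ne_j)^2}{2(1-5\eta)}+\max_i\Big\{\nu_nv_i-\frac14Pv_i^2\Big\}.$$

The sum in the first term has expectation at most $d/n$. The maximum has expectation $O(H/n)$, by Bernstein's inequality and a union bound. □

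### 6.3. Proof of Theorem 2.1

Let $O_j=[e^j,e^{j+1})$, and let $O_{\mathcal J}=\bigcup_{j\in\mathcal J}O_j$.

**Lemma 6.3.** *For every $g_0\in\mathcal G_k$, $\mathcal J\subset\mathbb Z$ and $0<\lambda\le1$,*

$$\Big\|\sup_{g\in\mathcal G_k}\{\nu_n(\phi(u_g)\mathbf 1_{O_{\mathcal J}})-\lambda\Delta(g,g_0)\}\Big\|_{(2)}\lesssim\frac{\log(2q)}{\lambda^2n}\Big(1+\sum_{j\in\mathcal J}\Omega(nW(j-1))\Big).$$

*Proof.* Any fixed set $E$ contributes at most $2(P_n+P)(E)$, and

$$\|(P_n+P)(E)\|_{(2)}\lesssim P(E)+1/n.\tag{8}$$

Since $P(O_j)\le e^2W(j-1)$, this handles the union of the $O_j$ for which $nW(j-1)<e^2$.

Fix any other $j$, and put $t=nW(j-1)$ and $l=k\wedge\lceil\log t\rceil\le q$. Then $l\,t^{1/(2l+1)}\asymp\Omega(t)$. Rescale so that $O_j=[1,e)$; then $m:=g_0(1/e)=et/n$. Let $\Delta_j$ be the part of the integral $\Delta(g,g_0)$ over $[1/e,e)$. Since $\sum_j\Delta_j\le2\Delta$, we may spend the penalty $\lambda\Delta_j/2$ on $O_j$.

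*Step 1: one tile.* Call an interval $I\subset O_j$, with left end $\alpha$, a tile with parameters $(h,M)$ if

$$|I|\le h,\qquad\alpha-2h\ge1/e,\qquad g_0\le M\ \text{ on }(\alpha-2h,\infty),\qquad g_0\ge10^{-l}M\ \text{ on }I.$$

We claim that, for $0<\lambda'\le1$,

$$\Big\|\sup_g\{\nu_n(\phi(u_g)\mathbf 1_I)-\lambda'\Delta_j\}\Big\|_{(2)}\lesssim\frac{l\log(2l)}{\lambda'^2n}\big(1+(nMh)^{1/(2l+1)}\big).\tag{9}$$

Put $K=12/\lambda'$, and first consider those $g$ with $g(\alpha-h)>KM$. On $(\alpha-2h,\alpha-h)$, the integrand of $\Delta_j$ is at least $KM/3$, so $\lambda'\Delta_j\ge4Mh$. As $-2\le\phi\le1$ and $P(I)\le Mh$, the expression in braces is at most $\nu_n(I)-Mh$. By Bernstein's inequality, its positive part has norm $O(1/n)$.

Now suppose that $g(\alpha-h)\le KM$, and split $I$ into $N$ equal cells. On each cell, the values of $x$ to the right of the cell contribute to (3) a polynomial of degree less than $l$. The rest is nonnegative, nonincreasing, and at most $(h/N)^{l-1}\mu(\text{cell})$. Since $h^{l-1}\mu([\alpha,\infty))\le g(\alpha-h)$, the whole remainder has $BV$ norm at most $3KMN^{1-l}$.

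The same decomposition applies to $g_0$. Dividing the difference by $g_0$ puts $u_g$ in the setting of Lemma 6.1, with $p=Mh$ and $R=12\cdot10^lKN^{1-l}$. Also $\Delta_j\ge P(\ell(u_g)\mathbf 1_I)$. The choice $N=\lceil C(K^2nMh)^{1/(2l+1)}\rceil$ gives $npR^2\le N^3$, and (9) follows.

*Step 2: tiling when $l\ge2$.* By (3) and Minkowski's inequality, $G=(g_0/m)^{1/(l-1)}$ is convex. It is nonnegative and nonincreasing, with $G(1/e)=1$. Hence it is $8$-Lipschitz on $[1/2,\infty)$.

For $r\ge0$, let $L_r=\{y\in O_j:2^{-r-1}<G(y)\le2^{-r}\}$, with left end $\alpha_r$ when nonempty. Cut $L_r$ at the points $\alpha_r+2^{-r-2}(3/2)^i$, $i\ge0$. This gives $O(r+1)$ tiles, all with $M=m(5\cdot2^{-r})^{l-1}$. For the first tile, take $h=2^{-r-2}$ and use the Lipschitz bound. For a tile starting at $\alpha_r+x$, take $h=x/2$.

Give each tile in $L_r$ the weight $\lambda'=c\lambda(r+1)^{-3}$, so that the weights sum to at most $\lambda/2$. Use (9) when $t2^{-r(l-1)}\ge1$. The remaining part of $O_j$ has probability $O(1/n)$ and is handled by (8). Since $(l-1)/(2l+1)\ge1/5$, the total is at most

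$$\frac{Cl\log(2l)}{\lambda^2n}\,t^{1/(2l+1)}\sum_{r\ge0}(r+1)^72^{-r/5}\lesssim\frac{\log(2q)\,\Omega(t)}{\lambda^2n}.$$

*Step 3: tiling when $l=1$.* Define $L_r$ with $G=g_0/m$. Cut it at the points $\alpha_r+x_i$, where $x_i=2(2/3)^i$, $i\ge0$. The pieces are tiles with $h=x_i/2$ and $M=m2^{-r}$. Give them the weights $c\lambda(r+1)^{-2}(i+1)^{-2}$, and use (9) when $t2^{-r}x_i\ge1$. These bounds sum to $O(t^{1/3}/(\lambda^2n))$. The remaining set has probability $O(\log t/n)$, and (8) applies.

Summing over $j$ proves the lemma. □

For Theorem 2.1, combine (7) with Lemma 6.3 for $\mathcal J=\mathbb Z$ and $\lambda=1/2$. Monotonicity gives $W(j-1)\le2P(O_{j-2})$. Since $\Omega(t)/t$ is nonincreasing, we have $\Omega(2t)\le2\Omega(t)$ and $\sum_j\Omega(nP(O_j))\ge\Omega(n)\gtrsim1$. The theorem follows. □

### 6.4. Proof of Theorem 3.1

Now $q\to\infty$, and all statements are for $q$ large. Put

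$$\eta=q^{-1/8},\qquad A=\lceil q^{1/2}\rceil,\qquad\sigma=q^{3/4},\qquad D=D(n).$$

We shall use $\log q\ll A\ll\sigma\ll\eta q\lesssim\eta\log n$ and $D\gtrsim q^2$.

Let $w(z)=e^{az}$ for $z\le0$ and $w(z)=e^{-bz}$ for $z\ge0$. We have $\mathbb P(V\le v)\le v$ and $\mathbb P(V>v)\le e^{-v}$. For $F\in\mathcal F$, it follows that $\mathbb P(Y\le y)\le By^a$ and $\mathbb P(Y>y)\lesssim y^{-b}$. Monotonicity of $g_0$ then yields

$$W(z)\le Cw(z).\tag{10}$$

Proposition 2.1(2) and comparison with an integral give, respectively,

$$\sum_{j\in\mathbb Z}\Omega(t\wedge Cnw(j))\lesssim(q+\log(n/t))\,\Omega(t),\qquad0<t\le n,\tag{11}$$

$$\Big|h\sum_{i\in\mathbb Z}\Omega(tw(ih))-\pi\Theta D(t)\Big|\le h\,\Omega(t),\qquad t,h>0.\tag{12}$$

Estimates (10) and (11) hold for every $k$ and $n$. With Theorem 2.1, they show that, for every $k$ and $n$,

$$\sup_{F\in\mathcal F}\|\Delta(\hat g,g_F)\|_{(2)}\lesssim D\log(2q)/n.\tag{13}$$

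The exact count of parameters comes from the next lemma.

**Lemma 6.4.** *Let $1\le\omega\le\Omega(n^2)$. There is a space $S_0$ of continuous functions on $[1,e^A]$, with*

$$\dim S_0\le(1+3\eta)A\omega/\pi+3q,$$

*such that every $g\in\mathcal G_k$ decomposes on $[1,e^A]$ as $s+r$, where $s\in S_0$ and*

$$\|r\|_{BV}\le e^{2A}g(e^{-A})\,\omega/\Phi(\omega).$$

*Proof.* Write $g=g_F$ and $M=g(e^{-A})$. Since $\rho_k\ge1/2$ on $[0,1/2]$, we have $\int_{x\ge1/(8q)}x^{-1}F(dx)\le2M$. The restriction $F_1$ of $F$ to $[1/(8q),e^{A+1})$ therefore has mass $M_1\le2e^{A+1}M$.

Put $T=A+1+\log(8q)\le(1+\eta)A$. Let $\tilde F$ be the sum of the dilates of $F_1$ by the factors $e^{iT}$, $i\in\mathbb Z$. The measures $F$ and $\tilde F$ agree on $[1/(8q),e^{A+1})$. We first examine their other parts, noting that $n^{-2}\le\omega/\Phi(\omega)$.

*The range $x<1/(8q)$.* If $k\le8q$, this range contributes nothing for $y\ge1$. Otherwise $q\ge\log n$. Each contribution is nonincreasing in $y$, so it suffices to bound it at $y=1$. The inequality

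$$\rho_k(v+v')\le\rho_k(v)\rho_k(v')\le\rho_k(v)e^{-v'/2},$$

with $v=e^{-A}/x$ and $v+v'=1/x$, bounds the contribution of $F$ by $Me^{-2q}$. The inequality $v\rho_k(v)\lesssim e^{-v/4}$ bounds that of $\tilde F$ by $CM_1e^{-2q}$.

*The range $x\ge e^{A+1}$.* Here $y/x\le1/e$. Replace $\rho_k$ by its Taylor polynomial of degree $2q$. There is no error if $k=q$. Otherwise the Taylor coefficients are bounded by $1$, so the error has $BV$ norm $O(e^{-2q})=O(n^{-2})$. The integrals of $x^{-1}$ over this range, under $F$ and $\tilde F$, are $O(M+M_1)$.

Thus $g-g_{\tilde F}$ is a polynomial of degree at most $2q$, plus a remainder of $BV$ norm $O(e^AMn^{-2})$.

*The periodic part.* The function $e^zg_{\tilde F}(e^z)$ is the convolution of $\gamma$ with a $T$-periodic measure, of mass $M_1$ per period. Let $\theta$ be even and continuous, equal to $0$ on $[0,\omega]$, equal to $1$ on $[(1+\eta)\omega,\infty)$, and linear in between. The Fourier multiplier $1-\theta$ extracts a trigonometric polynomial from a space of dimension at most $(1+\eta)T\omega/\pi+1$.

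The remainder has mean zero. Its derivative is the convolution of the periodic measure with the function $h$ defined by

$$h^*(\xi):=\int h(z)e^{i\xi z}dz=-i\xi\,\theta(\xi)\mathcal M(\xi).$$

Its $BV$ norm on a period is therefore at most $2M_1\|h\|_1$.

The first three factors in (2) give $\Phi(\xi)\gtrsim(|\xi|/\omega)^3\Phi(\omega)$ for $|\xi|\ge\omega$. Together with (5), this yields

$$\|h^*\|_2\lesssim\frac{\omega^{3/2}}{\Phi(\omega)},\qquad\|(e^{-ic_\omega\xi}h^*)'\|_2\lesssim\frac{q\,\omega^{1/2}}{\Phi(\omega)}.$$

Apply the Carlson–Beurling inequality $\|h\|_1^2\lesssim\|h^*\|_2\|(h^*)'\|_2$ to a translate of $h$. We obtain $\|h\|_1\lesssim\sqrt q\,\omega/\Phi(\omega)$. Dividing by $y=e^z$ and adding the polynomials completes the proof. □

Fix $F\in\mathcal F$ and put $W_*=e^{-q/\eta}\vee n^{\eta-1}$. Call $O_j$ *heavy* if $W(j-1)>W_*$. Call the window $J_i=[e^{iA},e^{(i+1)A})$ *good* if it contains a heavy $O_j$ and

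$$g_0(e^{(i-2)A})\le e^\sigma g_0(e^{(i+1)A}).$$

Let $\mathcal J$ index the $O_j$ that lie outside all good windows.

**Step 1: the exceptional set.** We show that

$$\sum_{j\in\mathcal J}\Omega(nW(j-1))\lesssim\eta D.\tag{14}$$

Put $x=q^{-1}\log(1/W_*)$. By (11), the intervals that are not heavy contribute at most $Cq(1+x)\Omega(nW_*)$. There are two cases.

* If $W_*=e^{-q/\eta}$, then $x=1/\eta$ and $\Omega(nW_*)\le e^{-cx}\Omega(n)$.
* If $W_*=n^{\eta-1}$, then $\Omega(nW_*)\lesssim\eta(\log n)\,n^{\eta/(2q+1)}\lesssim\eta xe^{-x/3}\Omega(n)$.

In both cases the contribution is $O(\eta D)$.

For a heavy $O_j$, (10) gives $|j|\lesssim q/\eta$, and hence $|\log g_0(e^{j-1})|\lesssim q/\eta$. The total decrease of $\log g_0(e^{j-1})$ from the first to the last heavy index is thus $O(q/\eta)$. Each window that contains a heavy interval but is not good requires a decrease greater than $\sigma$ over three consecutive windows. Allowing for a bounded number of windows at the two ends, there are $O(q/(\eta\sigma))$ such windows.

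These windows contain $O(Aq/(\eta\sigma))=O(\eta q)$ intervals $O_j$, each contributing at most $\Omega(n)$. This proves (14). The bound on $|j|$ also shows that there are $O(q/(\eta A))$ good windows.

**Step 2: localization on a good window.** Put $\delta_*=n^{\eta/4-1}$ and $\varepsilon=n^{-\eta/5}$. Let $g\in\mathcal G_k$ satisfy $\Delta(g,g_0)\le\delta_*$. Rescale a good window to $[1,e^A)$, and set $m=g_0(e^A)$ and $M=3e^\sigma m$. By the definition of a good window,

$$m\ge e^{-\sigma-A}W_*\ge e^{-2\sigma}n^{\eta-1}.$$

First, $g(e^{-A})\le M$. Otherwise $g\ge M\ge3g_0$ on $[e^{-2A},e^{-A}]$, and then

$$\Delta(g,g_0)\ge M(e^{-A}-e^{-2A})/3\ge m>\delta_*.$$

Second, $|u_g|\le\varepsilon$ on the window. Indeed, convexity gives $y|g'(y)|\le2g(y/2)\le2M$ there, and the same holds for $g_0$. If $|u_g|>\varepsilon$ at some point, then $|g-g_0|\ge\varepsilon m/2$ on an interval of length $\varepsilon m/(8M)$. This would give $\Delta(g,g_0)\ge c\varepsilon^3e^{-2\sigma}m>\delta_*$.

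**Step 3: the cost of the good windows.** For a good $J_i$, put

$$t_i=ne^{\eta q}w(iA),\qquad\omega_i=\Omega(t_i),\qquad p_i=e^\sigma w(iA).$$

By (10), we have $P(J_i)\le p_i$ and $n^\eta\le t_i\le n^2$. In particular $\omega_i\ge1$.

Apply Lemma 6.4 to $g$ and to $g_0$, and divide the difference by $g_0$. For $g$ as in Step 2, the restriction of $u_g$ to $J_i$ belongs to $S_i+BV(R_i)$, where $S_i$ does not depend on $g$ and

$$d_i:=\dim S_i\le(1+3\eta)A\omega_i/\pi+3q,\qquad R_i=e^{2\sigma}\omega_i/\Phi(\omega_i).$$

We have $\Phi(\omega_i)^2=t_i/\omega_i$, and $\omega_i\lesssim t_i^{1/7}$ because $k\ge3$. Therefore

$$R_i\lesssim e^{2\sigma}n^{-2\eta/7}\to0,\qquad np_iR_i^2=e^{5\sigma-\eta q}\omega_i^3 .$$

Also $\varepsilon\log(2d_i)\lesssim\varepsilon\log n=o(\eta)$, so Lemma 6.2 applies. Let $Z_i\ge0$ be its supremum for the window $J_i$. By (12), Proposition 2.1(3) and the bound on the number of good windows,

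$$2n\sum_{i\ \rm good}\mathbb EZ_i\le(1+o(1))\frac A\pi\sum_{i\ \rm good}\omega_i+O\Big(\frac{q^2}{\eta A}\Big)\le(1+o(1))\,\Theta D.$$

**Step 4: conclusion.** Let $Z\ge0$ be the supremum in Lemma 6.3, for our set $\mathcal J$ and $\lambda=\eta^{1/3}$. By (14),

$$\mathbb EZ\lesssim\eta^{1/3}\log(2q)\,D/n=o(D/n).$$

Write $\hat\Delta=\Delta(\hat g,g_0)$. On the event $\{\hat\Delta\le\delta_*\}$, inequality (7) and $\chi\ge0$ give

$$(1-\lambda)\hat\Delta\le Z+\sum_{i\ \rm good}Z_i.$$

On the complementary event, (13) gives

$$\mathbb E\big[\hat\Delta\mathbf 1_{\hat\Delta>\delta_*}\big]\le\frac{\mathbb E\hat\Delta^2}{\delta_*}\lesssim\frac Dn\cdot\frac{D\log^2(2q)}{n^{\eta/4}}=o(D/n),$$

because $\log D\lesssim\log q+(\log n)/q=o(\eta\log n)$. All the estimates are uniform over $F\in\mathcal F$. □

### 6.5. Proof of Theorem 3.2

We work with the densities of $\log X$ and $\log Y$. This change of variable leaves $\Delta$ unchanged.

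**Lemma 6.5.** *Let $W_0$ be a positive density. Let $v_1,\dots,v_d$ have integral zero and satisfy $\sum|v_i|\le\varepsilon W_0$, with $\varepsilon\le1/2$. Put $W_\theta=W_0+\sum\theta_iv_i$ for $\theta\in[-1,1]^d$. If $\lambda_1,\dots,\lambda_d$ are the eigenvalues of $G=(\int v_iv_j/W_0)_{i,j}$, then*

$$\inf_{\tilde W}\sup_\theta\mathbb E_\theta\Delta(\tilde W,W_\theta)\ge\frac{1-\varepsilon}{2(1+\varepsilon)}\sum_{i=1}^d\frac{\lambda_i}{n\lambda_i+\pi^2}.$$

*Proof.* Clipping $\tilde W$ to $[(1-\varepsilon)W_0,(1+\varepsilon)W_0]$ does not increase the loss. Next project onto the affine span of the family in $\mathbb L^2(1/W_0)$. This gives an estimator $\tilde\theta$ such that

$$\Delta(\tilde W,W_\theta)\ge\frac{(\tilde\theta-\theta)^tG(\tilde\theta-\theta)}{2(1+\varepsilon)}.$$

The Fisher information of the sample is at most $nG/(1-\varepsilon)$. The prior density $\prod_i\cos^2(\pi\theta_i/2)$ has information $\pi^2\mathrm{Id}$. The matrix van Trees inequality states that the Bayes mean squared error matrix dominates the inverse of the sum of the mean Fisher information and the prior information (Van Trees (1968); see also Gill and Levit (1995)). Taking the trace against $G$ proves the lemma. □

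Keep $\eta=q^{-1/8}$ and the function $w$, and put $L=q^{3/4}$.

**Step 1: the base density.** Let $f_0$ be a mixture of a narrow centred Laplace density and, with small weight, the density proportional to $w(z)/(1+z^2)$. Since $B>2$, we can fix it so that $\int(e^{-az}+e^{bz})f_0(z)dz<B$.

Then $f_0\gtrsim w/(1+z^2)$, and $\log f_0$ is $\Lambda$-Lipschitz for a constant $\Lambda$. For $W_0=\gamma*f_0$, the function $\log W_0$ is also $\Lambda$-Lipschitz. By (10), $W_0\lesssim w$.

**Step 2: the perturbations.** Put $\omega_j=\Omega(ne^{-\eta q}w(j))$, and keep the integers $j$ with $\omega_j\ge\eta\Omega(n)$. By Proposition 2.1, these satisfy $|j|\le q^2$ and $\omega_j\gtrsim q^{7/8}$. The discarded $\omega_j$ sum to $O(\eta D)$.

Let $d_j$ be the largest odd integer not exceeding $\omega_j/\pi$. Then $\min_jd_j/L\to\infty$, and (12) gives

$$d:=\sum_jd_j\sim\Theta D.$$

For $1\le r\le d_j$, set

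$$z_{jr}=j+\frac{r-1/2}{d_j},\qquad\psi_{jr}(z)=\psi(d_j(z-z_{jr})),\qquad\psi(x)=\frac{\sin\pi x}{\pi x}\,e^{-x^2/(2L^2)}.$$

Let $U$ be uniform on $[-\pi,\pi]$, let $Z$ be an independent standard normal variable, and put $\xi=d_j(U+Z/L)$. Then $\psi_{jr}(z)=\mathbb Ee^{-i\xi(z-z_{jr})}$. Hence $\psi_{jr}=\gamma*\psi^\circ_{jr}$ for the real function

$$\psi^\circ_{jr}(z)=\mathbb E\big[e^{-i\xi(z-z_{jr})}/\mathcal M(\xi)\big].$$

Shift the Gaussian contour from $Z$ to $Z\pm i$, and apply (4) with $\omega=\omega_j$ and $\zeta=d_j(Z\pm i)/L$. The same bound justifies the shift, since $q/L^2\to0$. We have

$$\mathbb E\exp\{Cq(|Z|+1)/L+Cq(Z^2+1)/L^2\}\le e^{C\sqrt q}.$$

The better choice of sign therefore gives

$$|\psi^\circ_{jr}(z)|\le e^{C\sqrt q}\,\Phi(\omega_j)\exp\{-d_j|z-z_{jr}+c_{\omega_j}|/L\}.$$

Summing over $r$ costs a factor $O(L)$. Since $|c_{\omega_j}|\lesssim\log q$ and $d_j/L\ge\Lambda$, we obtain

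$$\sum_r|\psi_{jr}^\circ(z)|\le e^{C\sqrt q}\,\Phi(\omega_j)\,e^{-\Lambda|z-j|}.$$

Choose the amplitudes $\alpha_j=e^{-\eta q/4}w(j)/\Phi(\omega_j)$. We have $w(j)e^{-\Lambda|z-j|}\lesssim(1+j^2)f_0(z)$ and $|j|\le q^2$. Consequently, uniformly in $z$,

$$\sum_{j,r}\alpha_j|\psi^\circ_{jr}(z)|\le o(1)f_0(z).$$

It follows that, for all $\theta\in[-1,1]^d$, the function

$$f_\theta=f_0+\sum_{j,r}\theta_{jr}\alpha_j\Big(\psi^\circ_{jr}-f_0\int\psi^\circ_{jr}\Big)$$

is the density of $\log X$ for a law in $\mathcal F$. The densities $\gamma*f_\theta$ have the form required by Lemma 6.5, with $\varepsilon=o(1)$ and $v_{jr}=\alpha_j(\psi_{jr}-W_0\int\psi_{jr})$.

**Step 3: the information matrix.** Up to a matrix of rank at most one, $G$ equals $Q^{1/2}G_1Q^{1/2}$. Here $G_1$ is the Gram matrix in $\mathbb L^2(\mathbb R)$ of the functions

$$e_{jr}=\psi_{jr}\sqrt{d_jW_0(z_{jr})/W_0},$$

and $Q$ is diagonal, with entries

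$$\frac{\alpha_j^2}{d_jW_0(z_{jr})}\gtrsim\frac{e^{-\eta q/2}w(j)}{\omega_j\Phi(\omega_j)^2}=\frac{e^{\eta q/2}}n.$$

Compare $(e_{jr})$ with the orthonormal system of Dirichlet kernels

$$\tilde e_{jr}(z)=\frac{\sin(\pi d_j(z-z_{jr}))}{\sqrt{d_j}\,\sin(\pi(z-z_{jr}))}\,\mathbf 1_{[j,j+1)}(z).$$

Make the unitary change of variable $x=d_j(z-z_{jr})$. The image of $e_{jr}$ tends to $\sin(\pi x)/(\pi x)$ in $\mathbb L^2$, uniformly in $(j,r)$. This follows by dominated convergence, because $\exp\{-x^2/(2L^2)+\Lambda|x|/(2d_j)\}$ is bounded.

The image of $\tilde e_{jr}$ has norm one and tends pointwise to the same unit vector whenever $r\wedge(d_j-r)\to\infty$. It therefore converges in $\mathbb L^2$. The indices with $r\wedge(d_j-r)\le\sqrt{d_j}$ form a vanishing proportion, so

$$\sum_{j,r}\|e_{jr}-\tilde e_{jr}\|_2^2=o(d).$$

The map $\theta\mapsto\sum\theta_{jr}(e_{jr}-\tilde e_{jr})$ thus has only $o(d)$ singular values above $1/2$. Hence $\theta^tG_1\theta\ge|\theta|^2/4$ on a subspace of dimension $d-o(d)$. By the min–max principle, $G$ has $d-o(d)$ eigenvalues of size at least $ce^{\eta q/2}/n$. Lemma 6.5 now gives $\mathcal R_{n,k}\ge(1-o(1))d/(2n)$. □

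### 6.6. Proof of Corollaries 3.1 and 3.2

For Corollary 3.1, it remains to evaluate $D(n)$.

Suppose that $(\log n)/k\to\infty$. Stirling's formula gives $\Psi(\omega)^{1/(2k+1)}\sim e\omega/k$ when $\omega/k\to\infty$. Thus, for fixed $s$,

$$\Omega(ne^{-sk})\sim(k/e)\,n^{1/(2k+1)}e^{-s/2}.$$

Dominated convergence, justified by Proposition 2.1(2), gives $D(n)\sim2k^2n^{1/(2k+1)}/(\pi e)$.

Suppose that $(\log n)/k\to\lambda\in(0,\infty)$. Riemann sums give

$$k^{-1}\log\Psi(ks)\to\int_0^1\log(1+s^2/v^2)\,dv=\log(1+s^2)+2s\arctan(1/s).$$

The limit has derivative $2\arctan(1/s)$. Hence $D(n)\sim(k^2/\pi)\int_0^x2s\arctan(1/s)\,ds$, which gives the stated expression.

Suppose that $(\log n)/k\to0$. Euler's product gives

$$\log\Psi(\omega)=\log(\sinh(\pi\omega)/\pi)+O(\omega^2/k).$$

Thus $\Omega(n^s)\sim s(\log n)/\pi$ for $0<s\le1$, and $D(n)\sim\log^2n/(2\pi^2)$.

For Corollary 3.2, first fix a finite $k$ and allow the constants to depend on it. The upper bound is (13). For the lower bound, take $d=\lceil n^{1/(2k+1)}\rceil$ and

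$$v_i(z)=c\,d^{-k}\psi_0(dz-i),\qquad0\le i<d,$$

where $\psi_0\in C_c^\infty(0,1)$ is nonzero and has integral zero. By (2), the inverse of convolution by $\gamma$ is a translation composed with a differential operator of order $k$. The preimages of the $v_i$ thus have disjoint supports in a fixed interval and are $O(c)$. For small $c$, the perturbations of $f_0$ stay in the class. The matrix $G$ is diagonal with entries of order $1/n$, so Lemma 6.5 gives a lower bound of order $d/n$.

Every sequence of pairs $(n,k)$ with $n\to\infty$ has a subsequence on which $k$ is a finite constant or tends to infinity. The fixed-$k$ bounds, Theorems 3.1 and 3.2, and Proposition 2.1(3) therefore give constants that are uniform in $k$. □

### 6.7. Proof of Theorem 4.1

**Upper bound.** Let $h$ be a test function in the definition of $\mathrm{BL}$. Convolve it with a rescaled real Schwartz kernel of integral one whose spectrum lies in $[-T,T]$. The result $h_T$ satisfies

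$$\|h-h_T\|_\infty\lesssim1/T,\qquad\|h_T\|_\infty+\|h_T'\|_\infty\lesssim1.$$

For finite $k$, let

$$h^\circ(z)=\Big[\prod_{j=1}^k\Big(1+\frac1j\frac d{dz}\Big)h_T\Big](z-\log k).$$

By (2), $\log k-\log V$ is a sum of independent exponential variables with rates $1,\dots,k$. Integration by parts gives $\mathbb Eh^\circ(z+\log V)=h_T(z)$.

A bounded real function $v$ with spectrum in $[-T,T]$ satisfies $v'^2+T^2v^2\le T^2\|v\|_\infty^2$ (Boas (1954), Section 11.4). Hence

$$\|v+v'/j\|_\infty\le(1+T^2/j^2)^{1/2}\|v\|_\infty.$$

Applying this for $j=2,\dots,k$, starting from $h_T+h_T'$, gives $\|h^\circ\|_\infty\lesssim\Phi(T)/T$. Since $\|g-g'\|_1^2\le2\Delta(g,g')$, we obtain

$$\mathrm{BL}(F,F')\lesssim T^{-1}\Big(1+\Phi(T)\sqrt{\Delta(g_F,g_{F'})}\Big).$$

This inequality extends to $k=\infty$, because $\rho_k\to\rho_\infty$ in $\mathbb L^1$.

Take $T=\Omega(n/q)\asymp\Omega(n)$, so that $\Phi(T)^2=n/(qT)$. Corollary 3.2 gives $\mathbb E\Delta(\hat g,g_F)\lesssim qT/n$. Therefore $\mathbb E\,\mathrm{BL}(\hat F,F)\lesssim1/\Omega(n)$, which is the required order.

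**Lower bound.** By Section 2.1, data of order $k$ can be simulated from data of order $q$. The claimed rates for these two orders are comparable, so we may assume $k=q$. If $\mu$ is the law of $1/X$, then $Y/k$ has density

$$y\mapsto k\int_{ty\le1}t(1-ty)^{k-1}\mu(dt).$$

Split $[1,2]$ into $N$ equal cells. On cell $i$, let $u_i$ be the function $\operatorname{sign}\sin((k+2)\arccos s)$, $s\in[-1,1]$, transported by an affine change of variable. It is orthogonal to all polynomials of degree at most $k$, as follows from the sine series of the square wave. For $\theta\in\{-1,1\}^N$, put

$$\mu_\theta=(1-2c_0)\delta_1+c_0\delta_{1/2}+c_0\Big(1+\sum_i\theta_iu_i(t)\Big)\mathbf 1_{[1,2]}(t)\,dt .$$

For small $c_0=c_0(a,b,B)$, all the corresponding laws $F_\theta$ belong to $\mathcal F$.

By orthogonality, flipping $\theta_i$ changes the density of $Y/k$ only where $1/y$ lies in cell $i$. This set has length at most $1/N$. On it, the change is at most $4c_0kN^{-k}$, while the density is at least $c_0k2^{-k}$. The $\chi^2$ divergence is thus at most $16c_0k2^kN^{-2k-1}$. This is at most $1/(4n)$ for $N=\lceil Cn^{1/(2k+1)}\rceil$.

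The primitive of $u_i$ vanishes outside its cell and consists there of $k+2$ linear pieces with slopes $\pm1$. Its $\mathbb L^1$ norm is therefore at least $1/(4(k+2)N^2)$. Integration by parts gives

$$\mathrm{BL}(F_\theta,F_{\theta'})\gtrsim\frac1{kN^2}\sum_i\mathbf 1_{\theta_i\ne\theta'_i}.$$

By Assouad's lemma (Tsybakov (2009), Theorem 2.12), every estimator of $\theta$ has maximal expected Hamming loss at least $cN$. The minimax risk in $\mathrm{BL}$ is consequently at least $c/(kN)\asymp1/\Omega(n)$. □
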